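# Physics Informed Learning with Misspecified Priors:

Claude

*Autonomous unpublished manuscript*

## A Convergence Proof from One Test Point

### Abstract

A physics informed neural network (PINN) can be trained on measurements together with a differential equation that is only approximately correct. Zhao, Ding, Atulya, Davis and Singh bounded the loss of such a network under the correct equation, when the weight on the physics decays inversely with the number of measurements. We give a short, self-contained proof of their theorem. First, we control the gaps between measurements by estimating one probability in two ways. Second, we apply Hölder continuity once to each term of the loss. The resulting bound has explicit constants, holds at all points simultaneously, and implies the original rate. The argument also gives uniform convergence to the true solution without an elliptic estimate.

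## Introduction

PINNs [2] bring physical knowledge into learning by penalizing the residual of a differential equation. When the equation comes from a fallible expert, its influence should fade as data accumulate. Theorem 1 of Zhao *et al.* [1] quantifies this for networks with zero empirical loss.

Their proof adapts the analysis of Shin, Darbon and Karniadakis [3]. It compares the true and empirical losses through a chain of three-term inequalities, integrates over three Voronoi decompositions, and bounds the masses of the cells. It then invokes a covering estimate for each of three random samples. A standard proof of such an estimate, given by Reznikov and Saff [4, Theorem 2.1], constructs a maximal separated set, bounds its size by packing, and takes a union bound. Later analyses of imperfect physical priors [5, 6, 7] concern noisy regression and other estimators. We know of no other proof of the theorem of [1].

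This note simplifies both the loss comparison and the covering argument:

- **The loss comparison is removed.** The physics weights already have the order of the permitted error, so one collocation point and one boundary point suffice. The Voronoi cells, their mass bounds, and two of the three covering estimates are no longer needed.
- **The remaining covering estimate is proved in one displayed inequality.** A single independent test point replaces the separated set, the packing bound and the union bound.

The ingredients are classical. Bounding an interpolation error by the distance to the nearest sample is standard in scattered data approximation [8], and the covering rate is known [4]. The test point is a size-one version of the ghost sample of [9, 10]. Equivalently, it computes the expected uncovered mass, as in Robbins [11]. Passing from small uncovered volume to a covering by enlarged sets goes back at least to Rogers [12]. We claim no priority for these devices. Our contribution is to reduce the theorem to them.

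## Background: Data-Regularized PINN

Let $\Omega\subset\mathbb R^d$ be bounded and open, with diameter $D$. The target $u$ solves $\mathcal L[u]=f$ in $\Omega$ and $\mathcal B[u]=g$ on $\partial\Omega$. A network $h$ has three residuals,

$$e_t=h-u,\qquad e_r=\mathcal L[h]-f,\qquad e_b=\mathcal B[h]-g.$$

For weights $\lambda_r,\lambda_b>0$ and points $x_r,x_t\in\Omega$, $x_b\in\partial\Omega$, the data-regularized loss of [1] is

$$Loss^{DRP}(x_r,x_b,x_t,h,\lambda)=\|e_t(x_t)\|^2+\lambda_r\|e_r(x_r)\|^2+\lambda_b\|e_b(x_b)\|^2. \tag{1}$$

Its last two terms form $Loss^{PINN}$.

## Convergence Under Misspecification

The expert supplies $\mathcal L+\epsilon_{\mathcal L}$, $\mathcal B+\epsilon_{\mathcal B}$, $f+\epsilon_f$ and $g+\epsilon_g$ in place of $\mathcal L,\mathcal B,f,g$. The residuals of the expert's equations are therefore $e_r-\eta_r$ and $e_b-\eta_b$, where

$$\eta_r=\epsilon_f-\epsilon_{\mathcal L}[h],\qquad \eta_b=\epsilon_g-\epsilon_{\mathcal B}[h].$$

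Training uses $m=m_t$ measurement points $x_t^i\in\Omega$, together with $m_r\ge1$ collocation points $x_r^i\in\Omega$ and $m_b\ge1$ boundary points $x_b^i\in\partial\Omega$. The empirical misspecified loss is

$$
\begin{aligned}
Loss_m^{MDRP}(h)={}&\frac1m\sum_{i=1}^{m}\|e_t(x_t^i)\|^2+\frac{\lambda_r}{m_r}\sum_{i=1}^{m_r}\|(e_r-\eta_r)(x_r^i)\|^2\\
&+\frac{\lambda_b}{m_b}\sum_{i=1}^{m_b}\|(e_b-\eta_b)(x_b^i)\|^2.
\end{aligned}\tag{2}
$$

Fix $0<\alpha<1$ and constants $K,M\ge0$, $c>0$, all independent of $m$. We use the following conditions. Appendix B locates each of them in [1], where some appear only within the proof.

- **Smoothness.** Each $e\in\{e_t,e_r,e_b\}$ satisfies $\|e(x)-e(y)\|\le K\|x-y\|^\alpha$ on its domain.
- **Bounded misspecification.** $\|\eta_r\|\le M$ at the collocation points, and $\|\eta_b\|\le M$ at the boundary points.
- **Sampling.** The measurement points are i.i.d. with a law $\mu$ on $\Omega$ such that $\mu(B(x,r))\ge cr^d$ for all $x\in\Omega$ and $0<r\le D$. Here $B(x,r)$ is the closed ball.

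**Theorem 1** Assume the sampling condition, and let $m\ge3$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every network $h_m$ that meets the first two conditions and has $Loss_m^{MDRP}(h_m)=0$ satisfies

$$\sup_{x_r,x_b,x_t}Loss^{DRP}\le 4K^2\left(\frac{\log(m/\delta)}{cm}\right)^{2\alpha/d}+(\lambda_r+\lambda_b)(M+KD^\alpha)^2. \tag{3}$$

In particular, if $\lambda_r,\lambda_b=\mathcal O(m^{-1})$, then

$$\sup_{x_r,x_b,x_t}Loss^{DRP}\le \mathcal O\big(m^{-2\alpha/d}\log m\big)+\mathcal O(m^{-1}), \tag{4}$$

with constants independent of $\delta$ once $m\ge1/\delta$.

The bound in [1, Theorem 1] is the right side of (4) plus a further term $\mathcal O(m^{-(2\alpha/d+1)}\log m)$. Since (4) controls the supremum, it gives that theorem whether the loss is read pointwise or averaged over $(x_r,x_b,x_t)$. Linearity, ellipticity, and the conditions $m_r=O(m)$ and $m_b=O(m^{(d-1)/d})$ are not needed. The proof is in Appendix A.

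Zhao *et al.* go on to deduce almost sure convergence of the loss, and then appeal to an elliptic estimate from [3] for convergence of the network. Both conclusions follow directly from our argument.

**Corollary 2** Suppose that the hypotheses of Theorem 1 hold for each $m$, with $\lambda_r,\lambda_b=\mathcal O(m^{-1})$. Then almost surely $Loss^{DRP}$ and $Loss^{PINN}$ tend to zero uniformly, and

$$\sup_{x\in\Omega}\|h_m(x)-u(x)\|=\mathcal O\big((\log m/m)^{\alpha/d}\big).$$

## Role of the Assumptions: Analysis and Extensions

The following remarks are not used in the proof.

**A uniform Hölder bound is necessary.** The theorem would be false if the Hölder constants were only finite for each $m$. Take $\Omega=(0,1)$, $\mathcal L=d^2/dx^2$, Dirichlet conditions, $u=f=g=0$, and no misspecification. Choose an interval $[a,a+4s]\subset\Omega$, with $s>0$, that contains no training point. Consider the five-neuron network

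$$h(x)=A\sum_{k=0}^4(-1)^k\binom4k\max(x-a-ks,0)^3.$$

Both $h$ and $h''$ are Lipschitz. They vanish outside the interval because the fourth difference of a cubic is zero, so the empirical loss is zero. But $h(a+s)=As^3$, and both the supremum and the average of the loss grow without bound with $A$. Related examples for tanh networks appear in [5, Section 3].

**The expert's equations need not be fitted exactly.** A wrong equation may be incompatible with smooth interpolation of many measurements. Suppose only that $h_m$ interpolates the measurements, and that the two unweighted physics averages in (2) are at most $R^2$. Then $\|e_r\|\le M+R$ at some collocation point and $\|e_b\|\le M+R$ at some boundary point. Using these two points, the same proof gives (3) with $M+R$ in place of $M$.

**More collocation points refine the last term.** Suppose that $d\ge2$ and $m_r,m_b\ge3$. Suppose also that the collocation and boundary points satisfy the sampling condition on their domains, with constants $c_r,c_b$ and exponents $d,d-1$. Step 1 of the proof applies verbatim to each of the three samples, with $\delta/3$ in place of $\delta$. Using nearest points in Step 2 then replaces the last term of (3) by

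$$\lambda_r(M+K\rho_r^\alpha)^2+\lambda_b(M+K\rho_b^\alpha)^2,$$

where

$$\rho_r=2\left(\frac{\log(3m_r/\delta)}{c_rm_r}\right)^{1/d},\qquad \rho_b=2\left(\frac{\log(3m_b/\delta)}{c_bm_b}\right)^{1/(d-1)}.$$

This recovers the separation of misspecification error from discretization error in the appendix of [1].

## Conclusion

The convergence theorem of [1] follows from two facts: the measurements leave no large gap, and bounded physics residuals are multiplied by weights of order $1/m$. The proof also shows the scope of the theorem. Convergence to $u$ comes from the measurements, and the bound does not assert that the unweighted physics residuals tend to zero.

## References

[1] Z. Zhao, X. Ding, G. Atulya, A. Davis, A. Singh. Physics informed machine learning with misspecified priors: An analysis of turning operation in lathe machines. AAAI Workshop on AI for Design and Manufacturing, 2022.

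[2] M. Raissi, P. Perdikaris, G. E. Karniadakis. Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations. *J. Comput. Phys.* 378, 2019.

[3] Y. Shin, J. Darbon, G. E. Karniadakis. On the convergence of physics informed neural networks for linear second-order elliptic and parabolic type PDEs. *Commun. Comput. Phys.* 28, 2020.

[4] A. Reznikov, E. B. Saff. The covering radius of randomly distributed points on a manifold. arXiv:1504.03029.

[5] N. Doumèche, G. Biau, C. Boyer. On the convergence of PINNs. arXiv:2305.01240.

[6] N. Doumèche, F. Bach, G. Biau, C. Boyer. Physics-informed machine learning as a kernel method. arXiv:2402.07514.

[7] N. Doumèche. Minimax rates for imperfect physics-informed regression. arXiv:2610.29532.

[8] H. Wendland. *Scattered Data Approximation.* Cambridge University Press, 2005.

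[9] V. N. Vapnik, A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16, 1971.

[10] D. Haussler, E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.* 2, 1987.

[11] H. E. Robbins. On the measure of a random set. *Ann. Math. Statist.* 15, 1944.

[12] C. A. Rogers. A note on coverings. *Mathematika* 4, 1957.

# Appendix

## A. Proof of Theorem 1 and Corollary 2

*Proof of Theorem 1*

Put

$$p=\frac{\log(m/\delta)}{m},\qquad r=(p/c)^{1/d},\qquad \rho(x)=\min_{i\le m}\|x-x_t^i\|.$$

**Step 1: one test point.** Let $E$ be the event that $\rho(z)>2r$ for some $z\in\Omega$. This is an open condition on the measurement points, so $E$ is measurable. We show that $\mathbf P(E)\le\delta$.

If $r>D$, then $E$ is empty. Otherwise, every ball of radius $r$ centered in $\Omega$ has mass at least $p$. Draw $X\sim\mu$ independently of the measurement points. Then

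$$p\,\mathbf P(E)\ \le\ \mathbf P\big(\rho(X)>r\big)\ \le\ (1-p)^m. \tag{5}$$

For the left inequality, fix measurement points for which $E$ occurs, and a point $z$ with $\rho(z)>2r$. Then $\rho>r$ throughout $B(z,r)$, and $X$ lands in this ball with probability at least $p$. For the right inequality, fix $X$ instead: all $m$ independent measurement points must miss $B(X,r)$.

Since $(1-p)^m\le e^{-mp}=\delta/m$ and $mp\ge\log3>1$, inequality (5) gives $\mathbf P(E)\le\delta/(mp)\le\delta$.

**Step 2: Hölder continuity.** Zero empirical loss makes every summand in (2) vanish. Hence $e_t(x_t^i)=0$ for all $i$, while $\|e_r(x_r^1)\|\le M$ and $\|e_b(x_b^1)\|\le M$. Compare $x_t$ with its nearest measurement point, $x_r$ with $x_r^1$, and $x_b$ with $x_b^1$. Outside $E$, smoothness gives

$$\|e_t(x_t)\|\le K(2r)^\alpha,\qquad \|e_r(x_r)\|\le M+KD^\alpha,\qquad \|e_b(x_b)\|\le M+KD^\alpha \tag{6}$$

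for all $x_t,x_r,x_b$. Substituting into (1) proves (3). The event $E$ does not depend on the network, so the bound holds for all admissible $h_m$ at once.

To read off (4), note that $\log(m/\delta)\le2\log m$ for $m\ge1/\delta$. The quantity $(\log m/m)^{2\alpha/d}$ is at most $m^{-2\alpha/d}\log m$ if $2\alpha\le d$, and is $\mathcal O(m^{-1})$ if $2\alpha>d$. ∎

*Proof of Corollary 2*

Take $\delta=m^{-2}$. By the Borel–Cantelli lemma, almost surely (3) and (6) hold for all large $m$, with $\log(m/\delta)=3\log m$. The first inequality in (6) gives the rate for $h_m-u$. Both losses tend to zero by (3), since $0\le Loss^{PINN}\le Loss^{DRP}$. ∎

## B. Correspondence with the Original Assumptions

**Smoothness.** The proof in [1, Appendix A] collects the Hölder seminorms of $h,u,\mathcal L[h],f,\mathcal B[h],g$ into quantities $\epsilon_{ht},\epsilon_{hr},\epsilon_{hb}$, and absorbs these into its $\mathcal O$ constants. By the triangle inequality, bounds on those seminorms give our $K$.

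**Bounded misspecification.** The same proof absorbs $\epsilon_{mr}$ and $\epsilon_{mb}$ into its constants. These consist of the squared norms of $\epsilon_{\mathcal L}[h],\epsilon_f,\epsilon_{\mathcal B}[h],\epsilon_g$ at training points, so bounds on them give our $M$. Inequality (3) displays the dependence on $K$ and $M$, and remains valid if they vary with $m$.

**Sampling.** The appendix of [1] assumes a lower bound $c_t\epsilon^d$ on cell masses. It is printed for Voronoi cells and every $\epsilon>0$, which no probability measure can satisfy literally. We read it as the hypothesis of [3] that it adapts: at each small scale $\epsilon$, the domain has a partition into cells of mass at least $c_t\epsilon^d$, each contained in a cube of side $\epsilon$.

With $\epsilon=r/\sqrt d$, the cell containing $x$ lies in $B(x,r)$. Thus $\mu(B(x,r))\ge c_td^{-d/2}r^d$ for all $r$ up to some $r_0\in(0,D]$. By monotonicity in $r$, our sampling condition holds with $c=c_td^{-d/2}(r_0/D)^d$. The upper mass bounds assumed in [1] are not used.

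**Weights.** The empirical loss in the proof in [1] has weights $\lambda'=3\lambda$. Whether (2) vanishes does not depend on the choice of positive weights, so the zero-loss hypothesis is the same.
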